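# SHARP MINIMAX ESTIMATION FOR DEPENDENT CURRENT STATUS CENSORING: INEFFICIENCY OF INVERSE WEIGHTING AND THE OVERLAP THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimation of the distribution function of a lifetime under current status censoring, with or without missing, when the lifetime and the monitoring time are independent only given a covariate. Efromovich (2021) obtained lower and upper bounds for the minimax risk whose constants do not match. We find the exact asymptotic risk over local Sobolev classes of order $\alpha\ge2$ around a smooth pivot, with dependence on the covariate measured by a Hilbert norm. The monitoring density is known and continuous. It may vanish, provided that the probability of its being below $t$ is $O(t^\gamma)$ with $\gamma>2\alpha/(2\alpha+1)$. The main findings are: (i) Linear smoothers of inverse-weighted or doubly robust observations are inefficient unless the noise level is free of the covariate. The efficient weights change with frequency. (ii) One data-driven estimator is sharp minimax for all these orders, radii and norms. (iii) For the $L_2$ norm and polynomial tails, the classical rate is attainable if and only if $\gamma>2\alpha/(2\alpha+1)$, whereas the inverse-weighted smoothers lose it at $\gamma\le1$. A positive but unknown monitoring density is treated under a product-rate condition, and the results extend to dose-response curves with a binary outcome.

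*MSC2020 subject classifications.* Primary 62G05, 62C20; secondary 62N01, 62G20.

*Key words and phrases.* Adaptation, dependent censoring, dose-response curve, missing, overlap, sharp minimax.

## 1. Introduction.

Under current status censoring (CSC) a lifetime $X$ is never seen. One records only a monitoring time $Z$ and the status $\Delta:=I(X\le Z)$. General accounts are Jewell and van der Laan (2004) and Groeneboom and Jongbloed (2014). For independent $X$ and $Z$, Efromovich (2021, 2022) determined the sharp minimax mean integrated squared error (MISE) for the cumulative distribution function (cdf) $F$ of $X$.

When $X$ and $Z$ are dependent, the usual remedy is to record a covariate $V$ given which they are independent. Write $G(x|v):=\mathbb P(X\le x|V=v)$, and let $p(x|v)$ be the conditional density of $Z$. Then

$$\mathbb P(\Delta=1|Z=x,V=v)=G(x|v),\qquad F(x)=\mathbb E\,G(x|V).\tag{1.1}$$

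Three samples of size $n$ are considered. In CSC we observe $(V,Z,\Delta)$. In right missing CSC (RMCSC) we observe $(\Delta V,\Delta Z,\Delta)$. In left missing CSC (LMCSC) we observe $((1-\Delta)V,(1-\Delta)Z,\Delta)$.

The established way of estimating $F$ has two stages. First each individual is converted into a pseudo-observation, the signed measure

$$\xi^m(dx):=W(Z,V)\,[\Delta-m(Z,V)]\,\delta_Z(dx)+m(x,V)\,dx .\tag{1.2}$$

Here $W$ is $1/p$, possibly trimmed, and $m$ is a centering function. Then the average of these measures is smoothed or isotonized. The choices $m=0$ and $m=1$ give the inverse weighting available in RMCSC and LMCSC. The choice $m=G$ gives the doubly robust version, which yields the efficient influence function of every smooth linear functional of $F$. See van der Laan and Robins (1998) and van der Vaart and van der Laan (2006). For the parallel problem of a dose-response curve see Kennedy et al. (2017), Westling, Gilbert and Carone (2020) and Bonvini and Kennedy (2022).

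Is this method efficient for the curve itself? Section 6.1 of Efromovich (2021) bounds the minimax MISE from above, using inverse weighting, with a coefficient of difficulty $d^*$. It bounds the MISE from below with a smaller coefficient $b$, and leaves the gap open.

Under the assumptions below we close the gap, and the answer to the question is negative. A curve is estimated with a bias at each frequency. The tolerated bias can be spent on shrinking a Fourier coefficient, as in Pinsker (1980). It can also be spent on giving less weight to individuals whose observations are noisy. Doing both is strictly better, and when $p$ may vanish it can improve the rate.

**GENERAL EXAMPLE.** Let $X$ be the age at onset of a silent disease and $Z$ the age at a screening. Let $V$ be the age at a change of employer, which affects exposure and near which screenings are rare. A simple model is a uniform $V$ and $p(x|v)\propto|x-v|^\kappa$ on $[0,1]^2$. Inverse weighting has infinite variance when $\kappa\ge1$. We shall see that an $\alpha$-smooth cdf can nevertheless be estimated at the classical rate when $\kappa<1+1/(2\alpha)$. Without further structure in $v$, this range cannot be enlarged.

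Several ingredients have predecessors.

- The trade-off between variance and imbalance for a single linear functional is due to Donoho (1994). It was developed for treatment effects by Armstrong and Kolesár (2021), Hirshberg and Wager (2021) and Mou et al. (2023).
- Limited overlap for scalar parameters is studied by Crump et al. (2009) and Khan and Tamer (2010).
- For additive regression, Fan, Härdle and Mammen (1998) optimize the weights of marginal integration, and Horowitz, Klemelä and Mammen (2006) obtain sharp constants.
- Localization in time follows Efromovich and Pinsker (1996). The use of polynomials against aperiodicity and the aggregation of cases with controls follow Efromovich (2021).
- Sharp adaptation by linear aggregation is used by Rigollet and Tsybakov (2007).

To our knowledge, neither the sharp risk for (1.1) nor its overlap threshold was known.

We now state the assumptions. For a function $a$ of the covariate we write $\mathbb Ea:=\mathbb Ea(V)$.

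**ASSUMPTION 1.** The covariate takes values in $\mathcal V:=[0,1]^\nu$ and has an arbitrary distribution $P^V$. The variables $X$ and $Z$ take values in $[0,1]$ and are independent given $V$. The density $p$ is continuous on $[0,1]\times\mathcal V$, and $p(x|V)>0$ almost surely for each $x\in(0,1)$.

**ASSUMPTION 2.** Let $\alpha\ge2$ be an integer, let $Q>0$, and let $\rho_n\to0$ with $\rho_n\ge1/\ln n$.

(a) The pivot $G_0$ is a conditional cdf which is continuous on $[0,1]\times\mathcal V$. It satisfies $G_0(0|v)=0$, $G_0(1|v)=1$, $\partial_xG_0\ge c_0>0$ and $\mathbb E\int_0^1[\partial_x^\alpha G_0(x|V)]^2dx<\infty$.

(b) $H$ is a separable Hilbert space continuously embedded in $L_2(P^V)$, and bounded functions are dense in it. Also $1\in H$, $\|1\|_H=1$ and $|\mathbb Ea|\le\|a\|_H$ for $a\in H$.

(c) The conditional cdf belongs to

$$\mathcal G_n(H):=\Big\{G_0+g:\ g(x,\cdot)\in H,\ \int_0^1\|\partial_x^\alpha g(x,\cdot)\|_H^2\,dx\le Q,\ g(0,\cdot)=g(1,\cdot)=0,\ |g|\vee|\partial_xg|\le\rho_n\Big\}.\tag{1.3}$$

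Derivatives of order $\alpha$ are weak derivatives. For large $n$ all members of (1.3) are conditional cdfs.

The space $H=\mathbb R$ of constants gives the class in the lower bound of Efromovich (2021), where the effect of the covariate is fixed. The space $H=L_2(P^V)$ asks that the conditional cdfs be smooth in $x$ on average, and it asks no smoothness in $v$. Sobolev norms in $v$ give intermediate classes.

**ASSUMPTION 3.** For some $\gamma\in(2\alpha/(2\alpha+1),1)$ and $C<\infty$, we have $\mathbb P(p(x|V)\le t)\le Ct^\gamma$ for all $x\in[0,1]$ and $t>0$.

This holds whenever $p$ is positive. It is needed only for upper bounds.

Section 2 presents the lower bounds. Section 3 describes an oracle-estimator and Section 4 a data-driven estimator. Extensions are in Section 5, and proofs are in the Appendix. Throughout, $R_n:=n^{-2\alpha/(2\alpha+1)}$, $s:=\lceil\ln\ln(n+20)\rceil$, and $\|\cdot\|$ is the norm of $L_2[0,1]$. Generic constants are denoted by $C$ and $c$.

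## 2. Lower minimax bounds for CDF.

Define the noise level $\tau(x,v):=\sigma^2(x,v)/p(x|v)$. Here $\sigma^2$ equals $G_0$ for RMCSC, $1-G_0$ for LMCSC and $G_0(1-G_0)$ for CSC. The two coefficients of Efromovich (2021), evaluated at the pivot, are

$$b:=\int_0^1\frac{dx}{\mathbb E[1/\tau(x,V)]},\qquad d^*:=\int_0^1\mathbb E\,\tau(x,V)\,dx .$$

Suppose that an individual's pseudo-observation is multiplied by a weight $w(V)$. The variance is then governed by $\mathbb E[w^2\tau]$. The bias is governed by $\|w-1\|_*$, where

$$\|u\|_*:=\sup\{|\mathbb E[ua]|:\|a\|_H\le1\}.$$

The smallest variance at a given bias is

$$\Psi(x,r):=\inf\{\mathbb E[w^2(V)\tau(x,V)]:\ w\in L_2(P^V),\ \|w-1\|_*\le r\}.\tag{2.1}$$

It vanishes for $r\ge1$. Our coefficient of difficulty is

$$d_H:=\frac{(\alpha+1)(2\alpha+1)}{2\alpha^2}A_H,\qquad A_H:=\int_0^1\!\!\int_0^1\Psi(x,t^\alpha)\,dt\,dx .\tag{2.2}$$

Pinsker's constant for a coefficient $d\in(0,\infty]$ is

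$$\mathcal P(d):=[Q(2\alpha+1)]^{1/(2\alpha+1)}\Big[\frac{\alpha d}{\pi(\alpha+1)}\Big]^{2\alpha/(2\alpha+1)} .$$

Elementary calculus gives

$$\mathcal P(d_H)=\inf_{z>0}\Big\{Qz^{-2\alpha}+\frac{zA_H}\pi\Big\}=(2\alpha+1)Q^{1/(2\alpha+1)}\Big[\frac{A_H}{2\alpha\pi}\Big]^{2\alpha/(2\alpha+1)}.\tag{2.3}$$

**THEOREM 2.1.** *Let Assumptions 1 and 2 hold. In each of the three models,*

$$\liminf_{n\to\infty}R_n^{-1}\inf_{\check F}\sup_{G\in\mathcal G_n(H)}\mathbb E_G\|\check F-F\|^2\ge\mathcal P(d_H).$$

*The infimum is over all estimators, which may know $p$, $P^V$ and the class. The value $d_H=\infty$ is allowed.*

For $H=L_2(P^V)$ the solution of (2.1) is explicit (see Lemma A.1):

$$w=\frac1{1+\lambda\tau},\qquad r^2=\mathbb E\Big[\frac{\lambda\tau}{1+\lambda\tau}\Big]^2,\qquad\Psi=\mathbb E\frac{\tau}{(1+\lambda\tau)^2},\qquad\lambda>0 .$$

In (2.2) the variable $t$ is the frequency relative to the cutoff. At low frequencies $\lambda$ is small and $w\approx1$, which is inverse weighting. Near the cutoff $\lambda$ is large and $w/p$ is nearly proportional to $1/\sigma^2$, so the monitoring density is not inverted at all.

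The next result locates $d_H$ in the gap.

**THEOREM 2.2.** *Let Assumptions 1 and 2 hold.*

*(i) We have $b\le d_H\le d^*$ and $d_{\mathbb R}=b$.*

*(ii) If $d^*<\infty$, then $d_H=d^*$ if and only if $\tau(x,V)$ is almost surely constant for almost every $x$.*

*(iii) Let $d^*<\infty$, and let $H_\beta$ be $L_2(P^V)$ with the squared norm $(\mathbb Ea)^2+\beta\,\mathrm{Var}\,a(V)$. As $\beta$ runs over $(0,\infty)$, the coefficient $d_{H_\beta}$ moves continuously from $d^*$ to $b$.*

To compare with the established method, call

$$\check F(x)=k_0(x)+n^{-1}\sum_{l=1}^n\int k(x,z)\,\xi^m_l(dz)\tag{2.4}$$

an *inverse-weighted smoother* if the following conditions hold.

- The functions $k_0$, $k$, $W$ and $m$ are nonrandom. They may depend on $n$ and on the class.
- The functions $k_0$ and $k$ are square integrable.
- We have $0\le m\le1$, with $m=0$ in RMCSC and $m=1$ in LMCSC.
- We have $0\le pW\le1$, and $pW=1$ on $\{p\ge t_n\}$ for some sequence $t_n\to0$.

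This covers kernel, series and Pinsker smoothing, trimmed or capped weights, and the doubly robust centering $m=G_0$.

**THEOREM 2.3.** *Let Assumptions 1 and 2 hold. In each of the three models, every sequence of inverse-weighted smoothers satisfies*

$$\liminf_{n\to\infty}R_n^{-1}\sup_{G\in\mathcal G_n(\mathbb R)}\mathbb E_G\|\check F-F\|^2\ge\mathcal P(d^*).$$

*The value $d^*=\infty$ is allowed.*

Since $\mathcal G_n(\mathbb R)\subset\mathcal G_n(H)$, this bound holds for every $H$.

## 3. Oracle-estimator for CDF.

In this section and the next, $p$ is known and $W:=I(p\ge1/n)/p$. The available centerings are $m=0$ in RMCSC, $m=1$ in LMCSC, and both in CSC. Their affine combinations give every constant centering in CSC. The first $N:=n-\lceil n/\ln n\rceil$ observations are used here, and the rest are kept for Section 4.

Partition $[0,1]$ into dyadic intervals $I$ and $\mathcal V$ into dyadic cubes $B$, all of side $2^{-k}$. We call $k$ the level. Two kinds of statistics are computed on each rectangle $I\times B$.

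*Frequency blocks.* Put $\omega_j:=2\pi j/|I|$ and $e_j(x):=|I|^{-1/2}e^{\mathrm i\omega_jx}I(x\in I)$. Let $j_1:=1$ and $j_{h+1}:=j_h+\lceil j_h/s\rceil$ as long as $j_h\le n$. For a function or a measure $\mu$ set

$$P_{Ih}\mu:=\sum_{j_h\le|j|<j_{h+1}}e_j\int\bar e_j\,d\mu .$$

The first statistics are

$$Y^m_{IBh}:=P_{Ih}\Big[N^{-1}\sum_{l\le N}I(V_l\in B)\,\xi_l^m\Big].\tag{3.1}$$

*Local polynomials with a covariate-specific bandwidth.* Fix integers $a\ge1$ and $L\ge k$. A dyadic interval $S\subset I$ is *admissible* for $v$ if the set

$$S_v:=\{z\in S:\ n\,p(z|v)\,|S|^{2a+1}\ge1\}$$

has measure at least $|S|/2$.

If $I$ is not admissible, put $K_v:=0$. Otherwise start from $I$, and bisect an interval whenever both its halves are admissible and have length at least $2^{-L}$. This produces a partition of $I$ which depends on $v$. For $x$ in a final interval $S$, let $\int K_v(x,z)f(z)dz$ be the value at $x$ of the least squares fit to $f$ on $S_v$ by a polynomial of degree less than $a$. The second statistics are

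$$U^m_{IBaL}(x):=N^{-1}\sum_{l\le N}I(V_l\in B)\int K_{V_l}(x,z)\,\xi^m_l(dz),\qquad x\in I.\tag{3.2}$$

The oracle applies (3.1) where monitoring is frequent and (3.2) elsewhere. It works as follows.

Let $\delta_k$ be the larger of $2^{-k}$ and the largest oscillation of $p$ on a closed rectangle of level $k$. Then $\delta_k\to0$. Let $D_I$ be the union of the cubes $B$ such that $p\ge\delta_k$ on $I\times B$.

Let $c_{IB}$ equal $0$ in RMCSC, $1$ in LMCSC, and the value of $G_0$ at the center of $I\times B$ in CSC. For $B\subset D_I$, let $\tau_k$ on $I\times B$ be the supremum over this rectangle of

$$[G_0(1-G_0)+(G_0-c_{IB})^2]/p .$$

For $x\in I$ define $\Psi_k(x,r)$ as the minimum of $\mathbb E[w^2\tau_k(x,V)]$ over the weights $w$ which are constant on cubes, vanish off $D_I$, and satisfy $\|w-1_{D_I}\|_*\le r$.

Fix $z,t_0>0$ and put $\Omega:=zn^{1/(2\alpha+1)}$. If $\omega_{j_h}\le t_0\Omega$, set $w_{Ih}:=1_{D_I}$. Otherwise let $w_{Ih}$ attain $\Psi_k(x,(\omega_{j_h}/\Omega)^\alpha)$. Weights on cubes of probability zero are set to zero.

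For $f$ with $f^{(\alpha)}\in L_2(I)$ put

$$T_If:=f-\sum_{j\ne0}(\mathrm i\omega_j)^{-\alpha}\langle f^{(\alpha)},e_j\rangle e_j .\tag{3.3}$$

The $\alpha$th derivative of $T_If$ is constant, so $T_If$ is a polynomial of degree at most $\alpha$. On $I$ the oracle-estimator is $\tilde F:=\tilde F_1+\tilde F_2$, where

$$\tilde F_1:=\mathbb E[1_{D_I}T_IG]+\sum_h\Big\{\sum_{B\subset D_I}w_{Ih}(B)\,Y^{c_{IB}}_{IBh}-P_{Ih}\mathbb E[w_{Ih}T_IG]\Big\},\qquad \tilde F_2:=\sum_{B\not\subset D_I}U^m_{IB\alpha L}.\tag{3.4}$$

The expectations in (3.4) are over $V$, and $m\in\{0,1\}$ is any available centering. The integer $L$ is the smallest one with $2^{L(2\alpha+1)}\ge\delta_kn$.

**THEOREM 3.1.** *Let Assumptions 1–3 hold. In each of the three models $d_H<\infty$, and for every $\varepsilon>0$ there are $k$, $z$ and $t_0$ such that*

$$\limsup_{n\to\infty}R_n^{-1}\sup_{G\in\mathcal G_n(H)}\mathbb E_G\|\tilde F-F\|^2\le\mathcal P(d_H)+\varepsilon .$$

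The oracle knows a great deal, but its knowledge enters (3.4) only through the coefficients of a linear combination with few terms. This is what makes adaptation possible.

## 4. Adaptive estimation of CDF.

Let $\mathcal L$ be the linear span of the following functions, over all levels $k\le s$, all $I$, $B$, $h$, and the available centerings:

(a) $x^iI(x\in I)$ and $P_{Ih}x^i$, for $0\le i\le s$;

(b) the statistics $Y^m_{IBh}$;

(c) the statistics $U^m_{IBaL}$, for $1\le a\le s$ and $k\le L\le\log_2n$.

Its dimension is at most $(\ln n)^C$. In LMCSC the missing covariates contribute nothing to (b) and only a constant on $I$ to (c). Hence $\mathcal L$ is computable from the data in all three models.

Take an orthonormal basis $\{u_i\}$ of $\mathcal L$ and one available centering $m$, and set

$$\hat F:=\sum_iu_i\,\frac1{n-N}\sum_{l>N}\int u_i\,d\xi^m_l .\tag{4.1}$$

The estimator does not use $\alpha$, $Q$, $H$, $G_0$, $P^V$ or $\gamma$. Projecting it onto the set of cdfs can only decrease its loss.

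**THEOREM 4.1.** *Let Assumptions 1–3 hold and let $p$ be known. In each of the three models,*

$$\sup_{G\in\mathcal G_n(H)}\mathbb E_G\|\hat F-F\|^2=\mathcal P(d_H)R_n(1+o(1)).$$

*Thus the bound of Theorem 2.1 is sharp, and $\hat F$ is efficient simultaneously for all $\alpha$, $Q$, $H$ and $G_0$ satisfying the assumptions.*

**COROLLARY 4.1.** *Let Assumptions 1 and 2 hold and let $p$ be known. The following is true in each of the three models.*

*(i) Under Assumption 3, the minimax MISE over $\mathcal G_n(\mathbb R)$ is $\mathcal P(b)R_n(1+o(1))$.*

*(ii) Let Assumption 3 hold, and let $\tau(x,V)$ be nonconstant for a set of $x$ of positive measure. Then for every $H$, the ratio of the maximal MISE of any inverse-weighted smoother to that of $\hat F$ has lower limit at least $(d^*/d_H)^{2\alpha/(2\alpha+1)}>1$.*

*(iii) Let $H=L_2(P^V)$ and $\gamma>0$. Suppose that $\mathbb P(p(x|V)\le t)\le Ct^\gamma$ for all $x$ and $t$. Suppose also that $\mathbb P(p(x|V)\le t)\ge ct^\gamma$ for all small $t$ and all $x$ in a set of positive measure. Then the minimax MISE is $O(R_n)$ if and only if*

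$$\gamma>\frac{2\alpha}{2\alpha+1}.$$

*If $\gamma\le1$, no inverse-weighted smoother has maximal MISE $O(R_n)$.*

Part (i) shows that, for $\alpha\ge2$ and a smooth pivot, it is the lower bound of Efromovich (2021) that is sharp for the class considered there. It is attained without knowing the effect of the covariate. By Theorem 2.2(iii), when $d^*<\infty$ every value strictly between the two published coefficients is sharp for some class.

Part (ii) says that efficient estimation of all smooth linear functionals of $F$ does not lead, by linear smoothing, to efficient estimation of $F$. The reason is that a fixed functional tolerates no first-order bias, while the MISE is determined by frequencies at which bias and variance are comparable.

Part (iii) shows that the difference is not confined to constants. In the General Example $\gamma=1/\kappa$, which gives the range $\kappa<1+1/(2\alpha)$ announced there.

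## 5. Possible extensions.

### 5.1. Unknown monitoring density.

Let $\hat p$ and $\hat m$ be computed from data independent of the sample used in (4.1). These may be an extra sample from $(V,Z)$ or, in CSC, a part of the sample of size $o(n)$. In CSC, $\hat m\in[0,1]$ is an estimator of $G$. In RMCSC $\hat m:=0$, and in LMCSC $\hat m:=1$. Construct (4.1) with $W=1/\hat p$, the single centering $\hat m$, and the generators (a) and (b). Let $\|\cdot\|_2$ be the norm of $L_2(dx\otimes P^V)$.

**THEOREM 5.1.** *Let Assumptions 1 and 2 hold, and let $p\ge c$ and $\hat p\ge c$ for some $c>0$. Suppose that, uniformly over $\mathcal G_n(H)$,*

$$\mathbb E\|\hat p-p\|_2^2\to0,\qquad\mathbb E\|(p/\hat p-1)(G-\hat m)\|_2^2=o(R_n),\tag{5.1}$$

*and, in CSC, $\mathbb E\|\hat m-G\|_2^2\to0$. Then the conclusion of Theorem 4.1 holds.*

For CSC, (5.1) is a product-rate condition of the kind commonly imposed on doubly robust estimators. For missing CSC it asks for a sufficiently accurate estimate of $p$ from an extra sample.

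### 5.2. Dose-response curves.

Let $\Delta$ be any binary outcome, $Z$ a dose and $V$ a vector of confounders. Then (1.1) defines the average dose-response curve. The proofs use the shape of $G_0$ and the endpoint conditions only to ensure that $0<G_0<1$ on $(0,1)\times\mathcal V$ and that the least favorable functions belong to the class. Therefore all results hold for any continuous pivot which has this property and the smoothness in Assumption 2(a). The class is then (1.3) with the endpoint conditions replaced by $0\le G\le1$.

### 5.3. Open questions.

We do not treat the density of $X$, or the case $\alpha=1$, in which the bound on $\partial_xg$ excludes our least favorable prior. We also do not determine the exact rate below the overlap threshold, or the weakest conditions under which $p$ may be unknown.

## APPENDIX: PROOFS

Let $C_H$ be the norm of the embedding of $H$ in $L_2(P^V)$, so that $\|u\|_*\le C_H(\mathbb Eu^2)^{1/2}$. The functional $a\mapsto\mathbb Ea$ has norm one and attains it at $a=1$. Hence $\mathbb Ea=\langle1,a\rangle_H$ and $\|1\|_*=1$. The function $1/\tau$ is continuous on $(0,1)\times\mathcal V$.

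### A.1. Duality and proof of Theorem 2.2.

**LEMMA A.1.** *For $x\in(0,1)$, $r>0$ and $\tau=\tau(x,\cdot)$,*

$$\Psi(x,r)=\sup_{a\ne0}\frac{(|\mathbb Ea|-r\|a\|_H)_+^2}{\mathbb E[a^2/\tau]}=\sup_{a\in H}\Big\{\frac{(\mathbb Ea)^2}{1+\mathbb E[a^2/\tau]}-r^2\|a\|_H^2\Big\}.\tag{A.1}$$

*For $r<1$ the infimum in (2.1) is attained uniquely, at $w=a_\lambda/\tau$. Here $\lambda>0$ and $a_\lambda\in H$ satisfy*

$$\mathbb E[(1-w)e]=\lambda\langle a_\lambda,e\rangle_H\quad\text{for all }e\in H.\tag{A.2}$$

**PROOF.** Replacing $a$ by $ua$ and maximizing over $u\ge0$ shows that the two suprema are equal. For $r\ge1$ all three quantities vanish, so let $r<1$.

For any feasible $w$, the Cauchy–Schwarz inequality gives

$$|\mathbb Ea|\le r\|a\|_H+(\mathbb E[w^2\tau]\,\mathbb E[a^2/\tau])^{1/2}.$$

Thus $\Psi$ is at least the first supremum.

Define an operator $\mathcal T$ on $H$ by $\langle\mathcal Ta,e\rangle_H=\mathbb E[ae/\tau]$. It is bounded, nonnegative and injective. Put $a_\lambda:=(\mathcal T+\lambda)^{-1}1$ and $w:=a_\lambda/\tau$. Then (A.2) holds, and so $\|w-1\|_*=\lambda\|a_\lambda\|_H$. By the spectral theorem this quantity is continuous in $\lambda$, with limits $0$ and $1$ at $0$ and $\infty$. Choose $\lambda$ for which it equals $r$.

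Taking $e=a_\lambda$ in (A.2) gives

$$\mathbb Ea_\lambda-r\|a_\lambda\|_H=\mathbb E[a_\lambda^2/\tau]=\mathbb E[w^2\tau].$$

Hence equality holds in (A.1). Uniqueness follows from strict convexity. ∎

In particular, $\Psi(x,\cdot)$ is finite and convex on $(0,\infty)$, and therefore continuous.

**PROOF OF THEOREM 2.2.** (i) Let $r<1$. The constant $w=1-r$ is feasible, and we may take $a=1$ in (A.1). Therefore

$$\frac{(1-r)^2}{\mathbb E[1/\tau]}\le\Psi(x,r)\le(1-r)^2\,\mathbb E\tau ,$$

with equality on the left for $H=\mathbb R$. It remains to use $\int_0^1(1-t^\alpha)^2dt=2\alpha^2/[(\alpha+1)(2\alpha+1)]$.

(ii) Suppose that equality holds on the right for some $r\in(0,1)$. Then $w=1-r$ is the minimizer, and (A.2) gives $\lambda a_\lambda=r$. Hence $\tau=a_\lambda/w$ is constant. Conversely, for constant $\tau$ the two bounds coincide.

(iii) Here $\|u\|_*^2=(\mathbb Eu)^2+\mathrm{Var}(u)/\beta$. Comparing these norms and rescaling $t$ gives, for $\beta<\beta'$,

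$$d_{H_{\beta'}}\le d_{H_\beta}\le(\beta'/\beta)^{1/(2\alpha)}d_{H_{\beta'}} .$$

This proves continuity. For $r'<r$, the weight $(1-r')\tau^{-1}/\mathbb E\tau^{-1}$ is feasible when $\beta$ is large, so $\Psi$ tends to its lower bound as $\beta\to\infty$. As $\beta\to0$, the choice $a=\tau\wedge M$ in (A.1) gives $\liminf\Psi\ge(1-r)^2\mathbb E[\tau\wedge M]$ for each $M$. Dominated convergence finishes the proof. ∎

### A.2. Proof of Theorem 2.1.

*Step 1: discretization.* Fix $0<A'<A_H$. With $r=t^\alpha$, the expression in braces in (A.1) is continuous in $(a,x,t)\in H\times(0,1)\times(0,\infty)$. Its supremum may be taken over a countable set of bounded functions containing $0$. By monotone convergence, finitely many of these functions and a compact rectangle of points $(x,t)$ already give an integral larger than $A'$.

Passing to lower Riemann sums, we obtain a finite grid of cells $I\times T$ in that rectangle and bounded functions $a_{IT}\in H$ such that $S_0-S_1>A'$. Here

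$$S_0:=\sum_{I,T}\frac{|I||T|(\mathbb Ea_{IT})^2}{1+\mu_{IT}},\qquad S_1:=\sum_{I,T}|I|\,\|a_{IT}\|_H^2\int_Tt^{2\alpha}dt,\qquad\mu_{IT}:=\sup_{x\in I}\mathbb E\frac{a_{IT}^2}{\tau(x,V)} .$$

Note that $S_1>0$.

*Step 2: the prior.* Fix $\varepsilon\in(0,1)$ and define $\Omega$ by $\Omega^{2\alpha+1}S_1=(1-\varepsilon)\pi nQ$. Let $\psi_{Ij}$ be the orthonormal cosine basis on $I$, with frequencies $\pi j/|I|$. Let $\chi_I$ be smooth and supported inside $I$, with $0\le\chi_I\le1$ and average over $I$ at least $1-\varepsilon$. Put $\phi_{Ij}:=\chi_I\psi_{Ij}$ and

$$g_\theta(x,v):=n^{-1/2}\sum_{I,T}\ \sum_{j:\ \pi j/(|I|\Omega)\in T}\theta_{Ij}\,a_{IT}(v)\,\phi_{Ij}(x).\tag{A.3}$$

The inner sum has $(1+o(1))\Omega|I||T|/\pi$ terms, all with frequencies of order $\Omega$.

Let the $\theta_{Ij}$ be independent, with a common smooth and compactly supported density which has mean $0$, variance $1$ and Fisher information at most $1+\varepsilon$. Since $\alpha\ge2$, for every $\theta$ in the support,

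$$|g_\theta|\vee|\partial_xg_\theta|\le Cn^{-1/2}\Omega^2\le Cn^{-1/10}.$$

So for large $n$ the function $G_0+g_\theta$ is a conditional cdf satisfying the uniform bounds in (1.3).

Apply Leibniz's rule and the orthogonality of the derivatives of the cosines. Every term containing a derivative of $\chi_I$ has norm $O(1/\Omega)$. Therefore

$$\int_0^1\|\partial_x^\alpha g_\theta\|_H^2dx\le n^{-1}\sum_{I,T,j}\theta_{Ij}^2\Big(\frac{\pi j}{|I|}\Big)^{2\alpha}\|a_{IT}\|_H^2+O(1/\Omega).\tag{A.4}$$

The first term on the right has mean $(1-\varepsilon)Q+o(1)$. It consists of $O(\Omega)$ independent summands, each of size $O(1/\Omega)$. By Hoeffding's inequality, $G_0+g_\theta\in\mathcal G_n(H)$ except with probability $e^{-c\Omega}$. We may truncate estimators to $[0,1]$, so that the loss is at most one. Then the minimax MISE is at least the Bayes risk minus $o(R_n)$.

*Step 3: information.* Let $\sigma_G^2$ be $\sigma^2$ with $G$ in place of $G_0$. The Fisher information of one observation in a bounded direction $\dot g$, supported in a compact range of $x\in(0,1)$, is

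$$\int_0^1\mathbb E\frac{\dot g^2p}{\sigma_G^2}\,dx+\frac1{P_{\rm mis}}\Big(\int_0^1\mathbb E[\dot gp]\,dx\Big)^2 .\tag{A.5}$$

The second term is present only in the missing models. There $P_{\rm mis}$, the probability of a missing observation, is bounded away from zero.

Take $\dot g=a_{IT}\phi_{Ij}$. The second term is $o(1)$ by the Riemann–Lebesgue lemma. The first is at most $\mu_{IT}+o(1)$. Both bounds are uniform in $j$ and $\theta$. Thus the whole sample carries information at most $\mu_{IT}+o(1)$ about $\theta_{Ij}$.

*Step 4: van Trees' inequality.* Consider a regular one-parameter model and a smooth compactly supported prior. The Bayes quadratic risk for a linear function with slope $\ell$ is at least $\ell^2$ divided by the sum of the expected information of the data and the information of the prior (Gill and Levit (1995)).

Apply this to $\langle F,\psi_{Ij}\rangle$ as a function of $\theta_{Ij}$, conditionally on the other coordinates. The slope is $n^{-1/2}\langle\phi_{Ij},\psi_{Ij}\rangle\mathbb Ea_{IT}$, and $\langle\phi_{Ij},\psi_{Ij}\rangle\ge1-\varepsilon+o(1)$. By Bessel's inequality the Bayes risk is at least

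$$(1-\varepsilon)^3(1+o(1))\frac{\Omega S_0}{\pi n}=(1-\varepsilon)^3(1+o(1))\,R_n\,\frac{[(1-\varepsilon)Q]^{1/(2\alpha+1)}}{\pi^{2\alpha/(2\alpha+1)}}\,S_0S_1^{-1/(2\alpha+1)} .$$

Finally,

$$S_0S_1^{-1/(2\alpha+1)}\ge\min_{y>0}\,(A'+y)y^{-1/(2\alpha+1)}=(2\alpha+1)\Big(\frac{A'}{2\alpha}\Big)^{2\alpha/(2\alpha+1)} .$$

Let $\varepsilon\to0$ and $A'\uparrow A_H$, and use (2.3). ∎

### A.3. Proof of Theorem 2.3.

Fix a compact interval $\mathcal X\subset(0,1)$ and $\vartheta>0$. Put

$$\tilde\tau:=\tau\min\{1,(p/\vartheta-1)_+\},\qquad\bar\tau(x):=\mathbb E\tilde\tau(x,V),$$

with $\tilde\tau=0$ where $p\le\vartheta$. The function $\bar\tau$ is continuous, and by compactness it is positive on $\mathcal X$ for small $\vartheta$. The integral $\int_{\mathcal X}\bar\tau$ increases to $d^*$ as $\vartheta\downarrow0$ and $\mathcal X\uparrow(0,1)$.

Carry out Steps 1 and 2 above on $\mathcal X$, with $H=\mathbb R$ and with $\bar\tau(x)$ in place of $\tau(x,v)$. The corresponding function $\Psi$ is $(1-r)_+^2\bar\tau(x)$. The $a_{IT}$ are now numbers, and $\mu_{IT}=a_{IT}^2\sup_I1/\bar\tau$. This time let the $\theta_{Ij}$ be independent random signs. By (A.4), for large $n$ the prior is supported on $\mathcal G_n(\mathbb R)$.

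Fix $(I,j)$ and drop these indices. Put

$$k^\circ(z):=\int\psi(x)k(x,z)dx,\qquad q_n(z):=\mathbb E[p(z|V)W(z,V)],\qquad y:=\langle k^\circ q_n,\phi\rangle .$$

We have $0\le q_n\le1$ and $q_n\to1$ on $(0,1)$.

The bias of $\langle\check F,\psi\rangle$ is an affine function of the signs. The coefficient of $\theta_{Ij}$ in it is $n^{-1/2}a_{IT}(y-\langle\phi,\psi\rangle)$. So the average squared bias is at least $n^{-1}a_{IT}^2(y-\langle\phi,\psi\rangle)^2$.

For the variance consider the direction $\dot g:=\phi\,q_n\tilde\tau/\bar\tau$. For large $n$ we have $pW=1$ on its support. Hence the derivative of $\mathbb E_G\int k^\circ d\xi^m$ in this direction equals $y$.

Since $\tilde\tau\le\tau$, the first term of (A.5) is at most $\sup_I1/\bar\tau+o(1)$. The second is $o(1)$, by the Riemann–Lebesgue lemma and the convergence $q_n\to1$ in $L_2$. The Cauchy–Schwarz inequality, applied to $\int k^\circ d\xi^m$ and the score, gives

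$$\mathrm{Var}_G\langle\check F,\psi\rangle\ge\frac{y^2}{n\,[\sup_I1/\bar\tau+o(1)]} .$$

The minimum over $y$ of the sum of the two bounds is

$$\frac{a_{IT}^2\langle\phi,\psi\rangle^2}{n\,[1+\mu_{IT}+o(1)]}.$$

Summation as in Step 4 yields the lower bound $\mathcal P(\int_{\mathcal X}\bar\tau)$. Let $\vartheta\downarrow0$ and $\mathcal X\uparrow(0,1)$. ∎

### A.4. Proof of Theorem 3.1.

Put $\epsilon_0:=\gamma-2\alpha/(2\alpha+1)>0$. Assumption 3 and the definition of $D_I$ give, uniformly in $x$, $I$ and $k$,

$$\mathbb E\Big[\frac{I(p(x|V)\ge t)}{p(x|V)}\Big]\le Ct^{\gamma-1},\qquad\mathbb P(V\notin D_I)\le C\delta_k^\gamma .\tag{A.6}$$

For the second bound, note that $p(x|v)\le2\delta_k$ when $x\in I$ and $v\notin D_I$.

**LEMMA A.2.** *We have $A_H<\infty$. Moreover, $A_k:=\int_0^1\int_0^\infty\Psi_k(x,t^\alpha)\,dt\,dx$ satisfies $\limsup_{k}A_k\le A_H$.*

**PROOF.** On a rectangle with $B\subset D_I$ we have $\sup p\le2\inf p$, and so $\tau_k\le2/p$.

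Let $w$ be the indicator of those cubes in $D_I$ for which $\inf_{I\times B}p\ge\vartheta$. Then $\|w-1_{D_I}\|_*\le C\vartheta^{\gamma/2}$, and $\mathbb E[w^2\tau_k]\le C\vartheta^{\gamma-1}$ by (A.6). Also $\Psi_k(x,r)=0$ for $r\ge C_H$. Hence, for all $k$,

$$\Psi_k(x,t^\alpha)\le Ct^{-2\alpha(1-\gamma)/\gamma}I(t^\alpha\le C_H).$$

The right side is integrable because $\epsilon_0>0$. The weight $I(p\ge\vartheta)$ gives the same bound for $\Psi$, so $A_H<\infty$. By Fatou's lemma it suffices to show that $\limsup_k\Psi_k(x,r)\le\Psi(x,r)$ for fixed $x\in(0,1)$ and $r>0$.

Take $r'<r$ and a minimizer $w$ for $\Psi(x,r')$. The set $O:=\{v:p(x|v)>0\}$ is open in $\mathcal V$ and has probability one. The measure $(1+\tau)dP^V$ is locally finite on $O$. So $w$ can be approximated in the corresponding $L_2$ norm by continuous functions with compact support in $O$. Choose such a function $\tilde w$ with $\|\tilde w-1\|_*<r$ and with $\mathbb E[\tilde w^2\tau]$ as close as desired to $\Psi(x,r')$.

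Let $w_k$ equal, on each cube, the value of $\tilde w$ at its center. Then $w_k\to\tilde w$ uniformly, and for large $k$ it vanishes off $D_I$. On a compact neighborhood in $O$ of the support of $\tilde w$, $\tau_k(x,\cdot)\to\tau(x,\cdot)$ uniformly. By (A.6), $\|w_k-1_{D_I}\|_*\to\|\tilde w-1\|_*<r$. Therefore $\limsup_k\Psi_k(x,r)\le\Psi(x,r')$. Let $r'\uparrow r$. ∎

On each $I$ write $F=F_1+F_2$, where $F_1(x):=\mathbb E[1_{D_I}(V)G(x|V)]$.

**LEMMA A.3.** *There is a constant $C$, not depending on $k$, such that*

$$\limsup_{n\to\infty}R_n^{-1}\sup_{G\in\mathcal G_n(H)}\mathbb E_G\|\tilde F_2-F_2\|^2\le C\delta_k^{\epsilon_0}.$$

**PROOF.** By the Remez inequality (Borwein and Erdélyi (1995)), a polynomial of degree less than $\alpha$ is bounded on an interval $S$ by $C$ times its supremum on any subset of measure at least $|S|/4$. Together with Chebyshev's inequality, this gives for admissible $S$ and every such polynomial $P$

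$$\sup_SP^2\le C|S|^{-1}\int_{S_v}P^2 .$$

Consequently $|K_v|\le C/|S|$ on $S\times S_v$. Comparison with a Taylor polynomial shows that the fit to $f$ has $L_2(S)$ error at most $C|S|^\alpha\|f^{(\alpha)}\|_{L_2(S)}$. On $S_v$ we have $p\ge1/n$, so $W=1/p$ there.

Put $t_i:=2^{i(2\alpha+1)}/n$. By Markov's inequality and Assumption 3, a given interval of length $2^{-i}$ is inadmissible for $V$ with probability at most $Ct_i^\gamma$. Since $2^{L(2\alpha+1)}\asymp\delta_kn$, summing a geometric series gives

$$\sum_{i\le L}2^{-2\alpha i}t_i^\gamma=n^{-1}\sum_{i\le L}2^it_i^{\gamma-1}\le Cn^{-\gamma}(\delta_kn)^{\epsilon_0}=CR_n\delta_k^{\epsilon_0}.\tag{A.7}$$

*Bias.* The covariate values for which $I$ is inadmissible contribute a squared bias $O(n^{-2\gamma})=o(R_n)$. For the others, let $\ell(x,v)$ be the length of the final interval containing $x$. A final interval longer than $2^{-L}$ has an inadmissible half. By (A.6) and (A.7),

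$$\mathbb E[I(V\notin D_I)\,\ell(x,V)^{2\alpha}]\le C\delta_k^\gamma2^{-2\alpha L}+C\sum_{i\le L}2^{-2\alpha i}t_i^\gamma\le CR_n\delta_k^{\epsilon_0}.$$

Apply the Cauchy–Schwarz inequality in $V$, factoring the error of the fit as $\ell^\alpha$ times a remainder. The integrated squared bias is at most the last bound times $C\,\mathbb E\int_0^1(\partial_x^\alpha G)^2dx$. This factor is bounded over the class.

*Variance.* The term $m\,dx$ in (1.2) contributes $O(1/N)$. For a given $V$ the final intervals are disjoint. So the other term contributes at most

$$\frac CN\sum_S\frac1{|S|}\int_S\mathbb E\frac{I(z\in S_V)}{p(z|V)}\,dz\le\frac CN\sum_{i\le L}2^it_i^{\gamma-1},$$

where $S$ runs over the dyadic intervals of length at least $2^{-L}$. Now use (A.7). ∎

We turn to $\tilde F_1$. Fix $k$, $z$ and $t_0$, and let $C_k$ denote constants depending on $k$. For large $n$ we have $W=1/p$ on $I\times D_I$. The weights are bounded by $C_k$, because $\Psi_k\le\mathbb E[1_{D_I}\tau_k]$ and $\tau_k$ is a positive constant on each rectangle.

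Write $w_j:=w_{Ih}$ for $j$ in the $h$th block, and $w_j:=0$ beyond the last block. For large $n$ and all $j\neq0$,

$$\|w_j-1_{D_I}\|_*\le(|\omega_j|/\Omega)^\alpha .\tag{A.8}$$

Also $w_j=0$ on every block which starts above $\Omega\max\{t_0,C_H^{1/\alpha}\}$.

*Bias.* By (3.3) and (3.4), on $I$,

$$\mathbb E_G\tilde F_1-F_1=\sum_{j\ne0}(\mathrm i\omega_j)^{-\alpha}\,\mathbb E\big[(w_j-1_{D_I})(V)\,\langle\partial_x^\alpha G(\cdot|V),e_j\rangle\big]\,e_j .$$

Split $G=G_0+g$. By (A.8) and Bessel's inequality for functions with values in the complexification of $H$, the part due to $g$ has squared norm at most $\Omega^{-2\alpha}\int_I\|\partial_x^\alpha g\|_H^2dx$. The sum of these bounds over $I$ is at most $Q\Omega^{-2\alpha}$.

The weights satisfy $w_j=1_{D_I}$ for $|\omega_j|\le t_0\Omega$. So the part due to $G_0$ has squared norm at most

$$C_k(t_0\Omega)^{-2\alpha}\sum_{|\omega_j|>t_0\Omega}\mathbb E|\langle\partial_x^\alpha G_0(\cdot|V),e_j\rangle|^2=o(\Omega^{-2\alpha}),$$

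since the series converges by Assumption 2(a).

*Variance.* Constants are orthogonal to $e_j$ for $j\ne0$, and $|e_j|^2=1/|I|$ on $I$. Hence the $j$th coefficient of $\tilde F_1$ has variance at most

$$\frac1{N|I|}\int_I\mathbb E\Big[w_j^2\,\frac{G(1-G)+(G-c_{IB})^2}{p}\Big]dx\le\frac{\mathbb E[w_j^2\tau_k]+C_k\rho_n}N,\tag{A.9}$$

where $B$ is the cube containing $V$.

There are $t\Omega|I|/\pi+O(1)$ frequencies with $|\omega_j|\le t\Omega$. The widths of the blocks with nonzero weights are $o(\Omega)$. The function $\Psi_k(x,\cdot)$ is bounded and monotone, so the Riemann sums over these blocks converge. The total variance is therefore at most

$$\frac{\Omega}{\pi n}\,[A_k+C_kt_0+o(1)].$$

Combining the bias, the variance and Lemma A.3 by Minkowski's inequality, we get

$$\limsup_{n\to\infty}\Big\{R_n^{-1}\sup_G\mathbb E_G\|\tilde F-F\|^2\Big\}^{1/2}\le\Big\{Qz^{-2\alpha}+\frac{z(A_k+C_kt_0)}\pi\Big\}^{1/2}+C\delta_k^{\epsilon_0/2}.$$

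Choose $z$ as the minimizer in (2.3). Then take $k$ large, using Lemma A.2, and finally take $t_0$ small. ∎

### A.5. Proof of Theorem 4.1.

Condition on the first $N$ observations. For $u\in L_2[0,1]$,

$$\mathbb E_G\int u\,d\xi^m=\langle u,F+\bar\eta\rangle,\qquad\bar\eta(x):=\mathbb E\,\eta(x,V),\qquad\eta:=(pW-1)(G-m).$$

By Assumption 3, $|\bar\eta|\le Cn^{-\gamma}$. By (A.6), the variance of $\int u\,d\xi^m$ is at most $Cn^{1-\gamma}\|u\|^2$. Pythagoras' theorem now gives

$$\mathbb E_G\|\hat F-F\|^2\le\mathbb E_G\inf_{f\in\mathcal L}\|f-F\|^2+\|\bar\eta\|^2+\frac{C(\ln n)^Cn^{1-\gamma}}{n-N}.\tag{A.10}$$

The last two terms are $o(R_n)$, since $\gamma>2\alpha/(2\alpha+1)$.

Fix $k$, $z$ and $t_0$. For large $n$ the oracle-estimator (3.4) belongs to $\mathcal L$, whatever $G$ is. Indeed, $k\le s$, $\alpha\le s$ and $k\le L\le\log_2n$, the expectations in (3.4) are polynomials of degree at most $\alpha$, and $Y^c=(1-c)Y^0+cY^1$. Theorem 3.1 gives the upper bound, and Theorem 2.1 gives the lower bound. ∎

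### A.6. Proof of Corollary 4.1.

Parts (i) and (ii) follow from Theorems 2.1–2.3 and 4.1. If $d^*=\infty$ in (ii), recall that $d_H<\infty$ by Theorem 3.1.

For (iii), suppose first that $\gamma>2\alpha/(2\alpha+1)$. Then Assumption 3 holds, after decreasing $\gamma$ if necessary, and Theorem 4.1 applies.

Next, we may assume that the set of $x$ with the lower tail bound lies in a compact subset of $(0,1)$. On that subset $\sigma^2$ is bounded away from zero. For such $x$ and small $r$, put

$$t:=(4r^2/c)^{1/\gamma},\qquad a:=I(p(x|\cdot)\le t),\qquad q:=\mathbb Ea\ge4r^2 .$$

Then $\mathbb Ea-r\|a\|_H=q-rq^{1/2}\ge q/2$ and $\mathbb E[a^2/\tau]\le Cqt$. By (A.1),

$$\Psi(x,r)\ge c'q/t\ge c''r^{-2(1-\gamma)/\gamma}$$

for some positive constants $c'$ and $c''$. If $\gamma\le2\alpha/(2\alpha+1)$, it follows that $A_H=\infty$, and Theorem 2.1 excludes the rate $R_n$.

Finally, if $\gamma\le1$, then $\mathbb E[1/p(x|V)]=\infty$ on a set of positive measure. Hence $d^*=\infty$, and Theorem 2.3 applies. ∎

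### A.7. Proof of Theorem 5.1.

Condition on $(\hat p,\hat m)$. Take $k$ so large that $D_I=\mathcal V$ for all $I$. Then $\tilde F_2$ is absent. Use (3.4) with the same weights and with the centering $\hat m$. Now $\eta=(p/\hat p-1)(G-\hat m)$.

The mean of $\tilde F_1$ acquires the extra term $\sum_j\mathbb E[w_j(V)\langle\eta(\cdot,V),e_j\rangle]e_j$ on each $I$. By the Cauchy–Schwarz and Bessel inequalities, its squared norm is at most $C_k\|\eta\|_2^2$.

By Bessel's inequality, the term $\hat m\,dx$ of (1.2) has total variance at most $C_k/N$. For the other term, the integrand in (A.9) becomes

$$w_j^2\,[G(1-G)+(G-\hat m)^2]\,p/\hat p^2 .$$

Since $p$ is bounded and $p,\hat p\ge c$, this differs from $w_j^2\tau$ by at most $C_k(\rho_n+|\hat p-p|)$ in the missing models. In CSC the bound has the additional term $C_k|\hat m-G|$. Also $\tau\le\tau_k$. So, after averaging over $(\hat p,\hat m)$, the bound (A.9) holds with $o(1)$ in place of $C_k\rho_n$.

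In (A.10) we have $\|\bar\eta\|\le\|\eta\|_2$, and the factor $n^{1-\gamma}$ is replaced by a constant. By (5.1), all new terms have expectation $o(R_n)$, which proves the upper bound.

The lower bound is Theorem 2.1. An extra sample from $(V,Z)$ carries no information about $G$ when $p$ and $P^V$ are given. A reserved part of the CSC sample is counted in the total sample size, which is $n(1+o(1))$. ∎
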